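# Optimal Speed Exponents for Unreliable Due Date Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online profit maximization on one preemptive machine in the unreliable due date model of Bansal, Chan and Pruhs. Each job must be quoted a due date on arrival. It pays a non-increasing, left-continuous function of that date if the date is met, and nothing otherwise. For an $s$-speed algorithm competing with a unit-speed optimum, their upper bound on the competitive ratio exceeds 6 at every speed. Their lower bound, for integer $s$, is $1+1/(s2^s)$.

We determine the exponential rate at which the best ratio tends to 1 as $s$ grows. The ratio is $1+2^{-s+O(\log s)}$ for deterministic algorithms, and $1+e^{-s\pm O(s^{3/4})}$ for randomized algorithms against an oblivious adversary. If quotes may be delayed until completion, a deterministic algorithm achieves $1+O(s^6e^{-s})$. So at all large speeds, immediate quotation makes the deterministic problem strictly harder, even though promises may be broken. We also show that the deterministic ratio at speed $1+\epsilon$ is $\Theta(1/\epsilon)$ as $\epsilon\to0$.

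**Keywords** Online algorithms · Due dates · Resource augmentation · Lower bounds · Online discrepancy

> "Promises and pie-crust are made to be broken."
> Jonathan Swift, *Polite Conversation*

## 1 Introduction

Consider a print shop that charges more for same-day service than for service next week. When a customer calls, the shop must say which service it will provide. A same-day promise earns the premium, but if better orders later crowd the job out, the shop loses the whole fee. A faster press reduces this risk. We ask how much faster the press must be for the shop to earn almost as much as a rival who knows all orders in advance.

We use the *unreliable model* of Bansal, Chan and Pruhs [3]. An input is a finite sequence of jobs. Job $J_j$ has a release time $r_j$, a size $w_j>0$, and a non-negative, non-increasing profit function $p_j$. We take $p_j$ to be left-continuous, so that certain maxima are attained. At time $r_j$ the algorithm sees the job and must quote a due date $d_j$ or reject it. Jobs with equal release times are presented one at a time. The algorithm earns $p_j(d_j)$ if it finishes the job by $d_j$, and nothing otherwise. Preemption and time-sharing are allowed. There is no bound on the range of sizes or profits.

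Let $\mathit{Opt}$ be the best offline profit on a unit-speed machine. An algorithm with a machine of speed $s$ is *$\rho$-competitive* if it earns at least $\mathit{Opt}/\rho$ on every input [12]. For a randomized algorithm, the input is fixed in advance and we use the expected profit. Let $R_{\rm det}(s)$ and $R_{\rm rand}(s)$ be the infima of the deterministic and randomized ratios achievable at speed $s$.

**Deterministic Quotation** It is shown in [3] that $R_{\rm det}(1+2\delta)\le 6+12/\delta+8/\delta^2$, and that $R_{\rm det}(s)\ge1+1/(s2^s)$ for integer $s$. These bounds leave open whether the ratio tends to 1 at all. In Sect. 2 we prove that, for $s>4$,
$$1+\frac1{2^{\lfloor s\rfloor+1}-1}\ \le\ R_{\rm det}(s)\ \le\ 1+\frac{4s}{2^s-4s}.$$
So the lower bound of [3] has the right exponent, although its factor $1/s$ can be removed. A factor $O(s)$ remains between our two bounds on $R_{\rm det}(s)-1$.

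We also prove that $R_{\rm det}(1+\epsilon)=\Theta(1/\epsilon)$ as $\epsilon\to0$. An $O(1/\epsilon)$ bound is announced in the abstract of [3], but the theorem proved there gives $O(1/\epsilon^2)$.

**Randomized Quotation** Randomization changes the base from 2 to $e$, and can do no more. In Sect. 3 we prove that, for large $s$,
$$1+\frac{e^{-s-1}}{(s+1)^2}\ \le\ R_{\rm rand}(s)\ \le\ 1+e^{-s+O(s^{3/4})}.$$
Thus, as $\gamma\to0$, the speed that is necessary and sufficient for ratio $1+\gamma$ is $(1+o(1))\log_2(1/\gamma)$ deterministically, and $(1+o(1))\ln(1/\gamma)$ with randomization.

**Delayed Quotation** In the *delayed model* there are no quotes, and a job finished at time $t$ pays $p_j(t)$. Let $R_{\rm del}(s)$ be the best deterministic ratio in this model. Both models admit a constant ratio at any fixed speed above 1, and [3] concludes that unreliable due dates add no significant difficulty. Near ratio 1 the models do differ. In Sect. 4 we prove that, for large $s$,
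$$R_{\rm del}(s)\le1+O(s^6e^{-s}).$$
Hence, as $\gamma\to0$, immediate quotation multiplies the speed that a deterministic algorithm needs for ratio $1+\gamma$ by at least $1/\ln2-o(1)\approx1.44$.

**Related Previous Work** The closest work is [3]. Scheduling with general profit functions was later studied on heterogeneous machines by Im and Moseley [9], who obtain a constant ratio at speed $1+\epsilon$.

More is known for *deadline jobs*, whose profit is constant up to a deadline and zero afterwards. Extra speed is necessary [4] and sufficient [12] for a constant ratio. Speed $O(\log k)$ gives ratio 1 when profit densities differ by a factor of at most $k$ [14], but no constant speed gives ratio 1 in general [5]. In the related model where every job has slack $\epsilon$, the ratio $O(1/\epsilon^2)$ of [16] was improved to $O(1/\epsilon)$ by Eberle [6]. This matches a deterministic lower bound of [7].

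Jeżabek [10] obtains ratio $1+1/(2^s-1)$ for unit-length deadline jobs in slotted time. We know of no earlier exponentially convergent bound for arbitrary sizes and profits, even for deadline jobs.

We borrow several ideas.

- Exponential prices come from online matching and ad allocation [11, 8].
- The accounting for broken promises resembles that of the buyback problem [2].
- Our exponential lower bounds use the two-valued profit functions of [3, Theorem 11].
- Our randomized algorithm combines rounding by repeated halving [15] with online vector balancing [13, 1].

## 2 Deterministic Quotation

### 2.1 Bookings and Prices

All our algorithms put a price on future time. A job books the time it needs and adds a small surcharge to the price of that time. The surcharge grows geometrically as later jobs book the same time. When the job is finally displaced, its surcharge is large enough to cover the loss.

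Fix positive integers $m$ and $M$, and reals $\eta>0$ and $0<g\le1/M$. Put
$$K=(m-1)M,\qquad \Gamma=gM(1+g)^K.$$
A *booking* of $J_j$ is a triple $b=(d_b,q_b,S_b)$. Here $S_b\subseteq[r_j,d_b]$ is a finite union of intervals of total length $w_j$, and the *value* $q_b$ satisfies $0\le q_b\le p_j(d_b)$. We also allow the *empty booking*, with $S_b=\emptyset$ and $q_b=0$. The *density* of $b$ is $u_b=q_b/w_j$.

Every job makes exactly $M$ bookings when it is released, one after another. Let $N_b(t)$ be the number of bookings made after $b$, so far, whose sets contain $t$. The current *price* of time $t$ is
$$\beta(t)=\eta g\sum_{b:\ t\in S_b}u_b\,(1+g)^{\min(N_b(t),K)}.$$
Write $\beta(S)=\int_S\beta(t)\,dt$. The *cost* $c_b$ is $\beta(S_b)$, evaluated just before $b$ is made. At a time $t\in S_b$, booking $b$ is *live* if $N_b(t)<mM$, and *buried* otherwise.

**Observation 1** *Prices never decrease. At most $mM$ bookings are live at any time $t$. Jobs released after $t$ do not affect which bookings these are.*

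Let $e_b$ be the total length of time at which $b$ is buried at the end of the input. Define
$$P=\frac1M\sum_bq_b,\qquad C=\frac1M\sum_bc_b,\qquad B=\frac1M\sum_bu_be_b.$$

**Lemma 1** *However the bookings are chosen, the final prices satisfy $\int\beta\le gM(\eta P+C-\eta\Gamma B)$.*

*Proof* Fix $b$ and $t\in S_b$, and let $N$ be the final value of $N_b(t)$. Let $a_n=\eta gu_b(1+g)^{\min(n,K)}$ be the contribution of $b$ to $\beta(t)$ when $N_b(t)=n$. The difference $a_{n+1}-a_n$ equals $ga_n$ for $n<K$, and equals 0 otherwise. Hence
$$a_N=a_0+g\sum_{n<N}a_n-g(N-K)^+a_K.$$
Integrate over $t\in S_b$ and sum over $b$. The left side gives $\int\beta$, and the first term on the right gives $\eta gMP$.

The numbers $a_0,\dots,a_{N-1}$ are exactly what $b$ contributes at $t$ to the costs of later bookings. So the second term gives $gMC$.

If $b$ is buried at $t$, then $N-K\ge M$, and the subtracted term is at least $g\eta\Gamma u_b$. So at least $g\eta\Gamma MB$ is subtracted in total. □

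Call a booking *greedy* if it maximizes $q_b-\beta(S_b)$, at the current prices, over all bookings of its job. The empty booking is included.

This maximum exists. The price is a step function of bounded support, so only a bounded range of due dates matters. The cost depends only on how much of each step is used. Left-continuity makes the constraint $q\le p_j(d)$ closed. We are therefore maximizing a continuous function on a compact set.

Fix an optimal schedule with finitely many preemptions. Each job that it completes defines a booking $(d^*,p^*,S^*)$, consisting of the job's due date, its profit and the times at which it runs. The sets $S^*$ are disjoint.

**Lemma 2** *If $g=1/M$ and all bookings are greedy, then $C\le P$ and $\mathit{Opt}\le(1+\eta)P-\eta\Gamma B$.*

*Proof* Comparison with the empty booking gives $q_b\ge c_b$ for every $b$. So $C\le P$.

Let $\beta$ be the final price, and consider a job that the optimum completes. Since prices never decrease, each of its $M$ bookings satisfies $q_b-c_b\ge p^*-\beta(S^*)$. Average over these bookings, and sum over the jobs. Using $q_b-c_b\ge0$ for all other jobs, we get $\mathit{Opt}\le P-C+\int\beta$. Now apply Lemma 1. □

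**Lemma 3** *Suppose that the $M$ bookings of each job are either all empty, or all non-empty with a common value. Let $\sigma>m$ and $F=\sigma/(\sigma-m)$. On a machine of speed $\sigma$, give each job speed $\sigma/(mM)$ for each of its live bookings. Then the jobs that finish within their booked time have total value at least $P-FB$.*

*Proof* The schedule is feasible by Observation 1. A job of size $w$ with non-empty bookings is offered $\frac\sigma{mM}(Mw-\sum_be_b)$ work, where the sum is over its bookings. If it does not finish, then $\frac1M\sum_be_b>w/F$. Its value is then at most $F\cdot\frac1M\sum_bu_be_b$. Sum over the unfinished jobs. □

### 2.2 The Algorithm STACK and Its Analysis

STACK uses $M=g=1$ and some $m<s$, so that $\Gamma=2^{m-1}$.

**Setting Due Dates** Each job makes one greedy booking $b$. It is rejected if $b$ is empty, and is quoted $d_b$ otherwise.

**Processing Jobs** Each unfinished job whose booking is live runs at speed $s/m$.

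**Theorem 4** *For every $s>1$, $R_{\rm det}(s)\le4s/(s-1)$. For every $s>4$, $R_{\rm det}(s)\le1/(1-4s2^{-s})$.*

*Proof* By Lemma 3, STACK earns at least $P-FB$, where $F=s/(s-m)$.

For the first bound, take $m=1$ and $\eta=2F$. A booking $b$ that is buried at $t$ contributes $\eta u_b$ at $t$ to the cost of a later booking. So $2FB\le C\le P$. By Lemma 2,
$$4F(P-FB)-\mathit{Opt}\ \ge\ 4F(P-FB)-(1+2F)P+2FB\ =\ (2F-1)(P-2FB)\ \ge\ 0.$$

For the second bound, take $m=\lfloor s\rfloor-1$, and let $z=s-m\in[1,2)$. Since $2^z\le2z$ on this range,
$$F/\Gamma=2s2^{-s}\cdot2^z/z\le4s2^{-s}<1.$$
Choose $\eta$ so that $\eta\Gamma=(1+\eta)F$, that is, $1+\eta=1/(1-F/\Gamma)$. Lemma 2 then gives $\mathit{Opt}\le(1+\eta)(P-FB)$. □

### 2.3 Lower Bounds

A *rush job with fallback $y\in[0,1]$* has release time 0 and size 1. Its profit is 1 for due dates up to 1, and $y$ for all later due dates. It is *quoted early* if its due date is at most 1.

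An $s$-speed algorithm earns at most $\lfloor s\rfloor$ from the jobs that it quotes early. On rush jobs with fallbacks $y_1,\dots,y_n$, the optimum can run the last job first and the others afterwards. So
$$\mathit{Opt}\ge1+\sum_{j<n}y_j.\tag{1}$$

**Theorem 5** *For every $s\ge1$, $R_{\rm det}(s)\ge1/(1-2^{-\lfloor s\rfloor-1})$. This holds even for unit-size jobs released at time 0.*

*Proof* Let $c=\lfloor s\rfloor$ and $\rho=1/(1-2^{-c-1})$. Put
$$y_1=1/\rho,\qquad y_{n+1}=(1+1/\rho)y_n-1\ \ (n\le c),\qquad y_n=y_{c+1}\ \ (n>c+1).$$
For $n\le c+1$, induction gives
$$\rho-y_n=\rho(1-1/\rho)(1+1/\rho)^n,\qquad 1+\sum_{j<n}y_j=\rho(n-1+y_n).$$
Since $1-1/\rho=2^{-c-1}$ and $1+1/\rho<2$, the first identity shows that $1>y_1>\dots>y_{c+1}>0$. The second implies that, for every $n\ge1$,
$$1+\sum_{j<n}y_j\ge\rho\,\bigl(\min(n-1,c)+y_n\bigr).\tag{2}$$

Release rush jobs with fallbacks $y_1,y_2,\dots$ for as long as the algorithm quotes them early. If job $n$ is the first that is not quoted early, stop. The algorithm earns at most $\min(n-1,c)+y_n$, so its ratio is at least $\rho$ by (1) and (2).

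If every job is quoted early, the algorithm earns at most $c$. The bound (1) grows without limit, so we stop when it exceeds $\rho c$. □

The next bound adapts the nested constructions that are familiar from deadline scheduling [4, 7]. It shows that the first part of Theorem 4 has the right order as $s\to1$.

**Theorem 6** *For every $s>1$, $R_{\rm det}(s)\ge\frac1{4s(s-1)}-1$.*

*Proof* It suffices to force ratio $n\lambda$, for any positive integer $n<1/(4s(s-1))$ and any $\lambda\in(0,1)$. A *level-$h$ job* with release time $r$ and size $w$ has *window* $[r,r+w]$. Its profit is $\lambda^h$ for due dates in the window, and 0 afterwards.

The adversary works in phases. At the start of phase $h$ there is a *current job* $J$ of level $h$, which has received at most half of its size $w$. No other job released so far has been, or can be, finished in its window. Phase 0 starts with the release of a single level-0 job.

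If $J$ cannot be finished in its window, stop; the algorithm earns nothing. Otherwise at least $w/(2s)$ of the window remains. Starting now, release up to $n$ level-$(h+1)$ jobs of size $w'=w/(2sn)$, with consecutive windows. These windows lie inside that of $J$.

- If none of these jobs receives $w'/2$ work in its window, stop. The algorithm earns at most $\lambda^h$, while $\mathit{Opt}\ge n\lambda^{h+1}$.
- Otherwise, as soon as one does, end the phase and make that job current. Since $w+w'/2>sw$, job $J$ is not finished in its window. The earlier level-$(h+1)$ jobs have expired. So the invariant holds for phase $h+1$.

Finally, stop on reaching a phase with $\lambda^h\le1/n$. The algorithm then earns at most $1/n$, while $\mathit{Opt}\ge1$. □

## 3 Randomized Quotation

### 3.1 The Algorithm HALVE and Its Analysis

With $M$ large and $g=1/M$, the factor $\Gamma$ grows like $e^m$ rather than $2^m$. But the $M$ bookings of a job may have different due dates, and only one date can be quoted. We therefore select one booking at random. We need an overload of $o(s)$ to have probability below $e^{-s}$, and independent selections are not concentrated enough for this. We correlate the selections using the following result.

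**Lemma 7** [1, Theorem 1 and Eq. (5)] *There is a randomized online algorithm that, for any fixed sequence $v_1,\dots,v_T\in\mathbb R^d$ with $\|v_i\|_2\le1$, chooses signs $\varepsilon_i\in\{\pm1\}$ such that, for every $f\in\mathbb R^d$,*
$$\mathbb E\exp\Bigl\langle\sum_i\varepsilon_iv_i,\ f\Bigr\rangle\le\exp\bigl(\tfrac92\|f\|^2\bigr).$$

A guarantee of this kind was first proved by Kulkarni, Reis and Rothvoss [13]. The algorithm of [1] does not use $T$. It uses $d$ only to sample the Gaussian coordinates of its initial state, and these are independent across dimensions. So it runs in any real Hilbert space: orthonormalize the vectors as they arrive, and sample each coordinate when it is first needed. We also multiply all the signs by one fair coin. This keeps the bound and makes each sign uniform.

**Lemma 8** *Let $M$ be a power of two. A fixed sequence of groups arrives online, each consisting of $M$ vectors of norm at most 1 in a real Hilbert space. One can select one vector from each group on arrival, each vector with probability exactly $1/M$, so that the sum $V$ of the selected vectors satisfies, for every fixed $f\ne0$ and $x>0$,*
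$$\Pr[\langle V-\mathbb EV,f\rangle\ge x]\le\exp\bigl(-x^2/(24\|f\|^2)\bigr).$$

*Proof* Keep $\log_2M$ independent copies of the algorithm of Lemma 7. Each group plays a knockout tournament. In round $a$, pair up the survivors, and for each pair $(v,v')$ give $(v-v')/2$ to copy $a$. Keep $v$ if the sign is $+1$, and keep $v'$ otherwise.

Conditioned on the randomness of copies $1,\dots,a-1$, the entire input of copy $a$ is fixed. So each survivor passes round $a$ with conditional probability $1/2$, and each vector is selected with probability $1/M$.

Let $D_a$ be the final signed sum of copy $a$. Consider the sum, over all groups, of the mean of the survivors. It equals $\mathbb EV$ before round 1 and $V$ after the last round, and round $a$ changes it by $(2^a/M)D_a$. Apply Lemma 7 conditionally, from the last round to the first:
$$\mathbb E\exp\langle V-\mathbb EV,f\rangle\le\exp\Bigl(\tfrac92\|f\|^2\sum_{a=1}^{\log_2M}4^a/M^2\Bigr)\le\exp(6\|f\|^2).$$
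Replace $f$ by $xf/(12\|f\|^2)$ and apply Markov's inequality. □

We now define HALVE. Let $M$ be the largest power of two with $576M^4\le s$, and assume that $s$ is large enough that $M\ge8$. Put $g=1/M$ and $m=\lfloor(1-5/M)s\rfloor$. A job, and each of its bookings, has *class* $i\in\mathbb Z$ if the job's size lies in $(2^{i-1},2^i]$.

**Setting Due Dates** Each job makes $M$ greedy bookings. All of them count towards prices and burial, whether or not they are selected. So the bookings do not depend on any random choice.

For each time $t$, divide the bookings that contain $t$ into consecutive *blocks* of $m$, in the order in which they were made. Let $\kappa_b(t)$ be the index of the block that holds $b$. This index is known when $b$ is made. To a booking $b$ of class $i$, associate the vector
$$v_b=2^{-i/2}\cdot\mathbf 1\{(i,t,\kappa_b(t)):t\in S_b\}\ \in\ L^2(\mathbb Z\times\mathbb R\times\mathbb N).$$
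Then $\|v_b\|\le1$. Select one of the job's bookings by Lemma 8. Reject the job if that booking is empty, and otherwise quote its due date.

**Processing Jobs** While the selected booking of a job is live, the job's work is made *available* at rate $1/(1-2/M)$, until all of it is available. The machine processes available work as fast as it can, giving priority to lower classes.

**Lemma 9** *Let $b$ be a non-empty booking of a job of size $w$, with $e_b\le w/M$. The probability that $b$ is selected and the job misses $d_b$ is at most $e^{-2s}$.*

*Proof* Let $i$ be the class of $b$, and let $d=d_b$. For each integer $k\ge M$, let $I_k=[d-kw/M^2,\,d]$. Call a block *recent* at $t$ if, at the end of the input, it is one of the last $M+1$ non-empty blocks at $t$. Every booking that is live at $t$ is in a recent block.

Define $f_k(i',t,\kappa)=2^{i'/2}$ if $i'\le i$, $t\in I_k$ and block $\kappa$ is recent at $t$. Let $f_k$ be zero elsewhere. This function depends only on the input, and
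$$\|f_k\|^2\le2^{i+1}(M+1)|I_k|\le8Mw|I_k|.$$
Let $X_k=\langle V,f_k\rangle$. This is the total time in $I_k$ that selected bookings of class at most $i$ spend in recent blocks. At any time, the recent blocks hold at most $m(M+1)$ bookings. Therefore
$$\mathbb EX_k\le m(1+1/M)|I_k|\le(1-4/M)\,s|I_k|.\tag{3}$$

Suppose that $b$ is selected and the job misses $d$. Booking $b$ is live for at least $(1-2/M)w$ time before $d-w/M$, so all of the job's work is available by then. Hence the backlog of available work in classes at most $i$ is positive throughout $[d-w/M,d]$.

Let $a$ be the last time before $d$ at which this backlog is zero. The machine works on these classes at full speed during $(a,d]$. So at least $s(d-a)$ of their work becomes available in that interval.

Take $k=\lceil M^2(d-a)/w\rceil$. Then $k\ge M$, $[a,d]\subseteq I_k$, and $d-a\ge(1-1/M)|I_k|$. Thus
$$X_k\ge(1-2/M)\,s(d-a)\ge(1-3/M)\,s|I_k|.\tag{4}$$
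By (3) and Lemma 8, for each fixed $k$ the probability that $X_k\ge(1-3/M)s|I_k|$ is at most
$$\exp\Bigl(-\frac{(s|I_k|/M)^2}{192Mw|I_k|}\Bigr)=\exp\Bigl(-\frac{s^2k}{192M^5}\Bigr)\le e^{-3sk/M}.$$
The sum over $k\ge M$ is at most $2e^{-3s}\le e^{-2s}$. □

**Theorem 10** *As $s\to\infty$, $R_{\rm rand}(s)\le1+e^{-s+O(s^{3/4})}$.*

*Proof* A booking with $e_b\le w/M$ is selected and honored with probability at least $1/M-e^{-2s}$, unless it is empty. Every booking with $e_b>w/M$ has $q_b\le Mu_be_b$. So the expected profit of HALVE is at least
$$(1-Me^{-2s})(P-MB).$$
Since $M=\Theta(s^{1/4})$,
$$\Gamma=(1+1/M)^{(m-1)M}\ge e^{(m-1)(1-1/M)}=e^{s-O(s^{3/4})}.$$
For large $s$ we have $\Gamma>M$, so we can choose $\eta$ with $\eta\Gamma=(1+\eta)M$. Lemma 2 gives $\mathit{Opt}\le(1+\eta)(P-MB)$. The ratio is therefore at most $(1-M/\Gamma)^{-1}(1-Me^{-2s})^{-1}$. □

### 3.2 Lower Bound

**Theorem 11** *Let $s\ge1$ and $c=\lfloor s\rfloor$. Then $R_{\rm rand}(s)\ge1+e^{-c-1}/(c+1)^2$. This holds even for unit-size jobs released at time 0.*

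*Proof* Let $n=c(c+1)+1$, and let $x_j=(c/(c+1))^{n-j}$ for $1\le j\le n$. Then $x_n=1$ and $x_1\ge e^{-c-1}$. Let job $j$ be a rush job with fallback $1-x_j$. The hard input will be a prefix of this sequence.

Fix an algorithm. Let $z_j$ be the probability that it quotes job $j$ early. This probability is the same for every prefix that contains job $j$. Let $Z_k$ be the number of early quotes among the first $k$ jobs. On the prefix of length $k$, the expected profit is at most
$$k-\sum_{j\le k}(1-z_j)x_j-\mathbb E(Z_k-c)^+.$$
By (1), it falls short of the optimum by some
$$\Delta_k\ge x_k-\sum_{j\le k}z_jx_j+\mathbb E(Z_k-c)^+.$$

Take the positive weights $\mu_k=1/x_k-1/x_{k+1}$ for $k<n$, and $\mu_n=1$. They satisfy $\sum_{k\ge j}\mu_k=1/x_j$, and $\mu_kx_k=1/(c+1)$ for $k<n$. Drop the term $\mathbb E(Z_k-c)^+$ for $k<n$, and use $\mathbb E(Z_n-c)^+\ge\sum_jz_j-c$. This gives
$$\sum_k\mu_k\Delta_k\ \ge\ (c+1)-\sum_jz_j+\Bigl(\sum_jz_j-c\Bigr)\ =\ 1.$$
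The weights sum to $1/x_1$, so some prefix has $\Delta_k\ge x_1\ge e^{-c-1}$. On that prefix the algorithm earns at most $n\le(c+1)^2$. □

## 4 The Delayed Model

When no quote is required, base $e$ can be reached deterministically. Our algorithm SPLIT makes the $M$ bookings of a job aim at one common value, so no rounding is needed. It spreads these bookings over time to keep them cheap. A small second processor tries to collect any profit above the common value.

Assume that $s$ is large. SPLIT divides its machine into a *side processor* of speed $\sigma'=3\log_2s$ and a *main processor* of speed $\sigma=s-\sigma'$. Put
$$M=\lceil s\rceil,\qquad g=\frac1{M+1},\qquad m=\lfloor\sigma\rfloor-1,\qquad F=\frac{\sigma}{\sigma-m}\le s.$$
Since $\ln(1+g)\ge1/(M+2)$, we have $\Gamma\ge\frac12e^{m-3}=\Omega(e^s/s^5)$. Choose $\eta$ so that $\eta\Gamma=(1+2\eta)F$. Then $\eta=O(s^6e^{-s})$, and in particular $\eta\le1/(4M)$.

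**Making Bookings** A *plan* for a job consists either of $M$ empty bookings, in which case $q=0$, or of $M$ non-empty bookings with a common value $q$. Let $\Phi=\frac1M\sum_bc_b$ be the average cost that these bookings would incur. Each job adopts a plan that maximizes $q-M\Phi$.

The maximum exists by the compactness argument of Sect. 2.1. Here the cost depends on $q$ and on the lengths of the intersections of the plan's sets, within each interval on which the earlier bookings do not change.

**Processing Jobs** The main processor runs the schedule of Lemma 3. The side processor runs STACK, with its own prices, on a *residual copy* of each job. This copy has the same release time and size, and has profit function $(p_j(t)-q)^+$. The two schedules are simulated separately, and work on either copy is applied to the real job until that job is finished.

If the main copy finishes within its booked time, the real job earns at least $q$. If the residual copy earns $y>0$, the real job earns at least $q+y$. So SPLIT earns at least $P-FB$ plus the profit of the side processor.

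**Lemma 12** *Suppose that a job adopts a plan with value $q$ and average cost $\Phi$. Let $(d^*,p^*,S^*)$ be any non-empty booking of this job. Then, at the final prices,*

(i) $\min(p^*,q)\le q-\Phi+\beta(S^*)$;

(ii) $(p^*-q)^+\le6M\beta(S^*)+4M\eta q$.

*Proof* Let $w$ be the size of the job. Let $\beta_z(t,u)$ be the price at $t$ after $z$ bookings of density $u$, all containing $t$, are added to the bookings of earlier jobs. It is non-decreasing in both $z$ and $u$. If $n(t)$ of a plan's sets contain $t$, the plan's total cost is
$$M\Phi=\int\sum_{z=0}^{n(t)-1}\beta_z(t,q/w)\,dt.$$

(i) This is trivial for the empty plan. Otherwise, deleting a booking $b$ from the plan lowers its total cost by $\int_{S_b}\beta_{n(t)-1}(t,q/w)\,dt$. These $M$ savings sum to at least $M\Phi$, so one of them is at least $\Phi$.

Delete that booking and add one on $S^*$. The addition costs at most $\int_{S^*}\beta_{n(t)}(t,q/w)\,dt\le\beta(S^*)$. Now lower the common value to $\min(p^*,q)$. This gives a valid plan and does not raise the cost. By the optimality of the adopted plan,
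$$\min(p^*,q)-\bigl(M\Phi-\Phi+\beta(S^*)\bigr)\le q-M\Phi,$$
which is (i).

(ii) For $z<M$,
$$\beta_z(t,u)\le(1+g)^z\beta_0(t,u)+\eta u\bigl((1+g)^z-1\bigr)\le3\beta(t)+2\eta u.$$
So the plan consisting of $M$ copies of $(d^*,p^*,S^*)$ has average cost at most $3\beta(S^*)+2\eta p^*$. By optimality,
$$p^*-q\le3M\beta(S^*)+2M\eta q+2M\eta(p^*-q).$$
Since $2M\eta\le1/2$, this gives (ii). □

**Theorem 13** *As $s\to\infty$, $R_{\rm del}(s)\le1+O(s^6e^{-s})$. In particular, $R_{\rm del}(s)<R_{\rm det}(s)$ for all sufficiently large $s$.*

*Proof* Let $\theta=1/(6M^2)$. For a job that the optimum completes, write $p^*=\min(p^*,q)+(p^*-q)^+$. Apply Lemma 12(i) to the first term, and Lemma 12(ii) to a $\theta$ fraction of the second:
$$p^*\le(1+\eta)q-\Phi+(1+1/M)\beta(S^*)+(1-\theta)(p^*-q)^+.$$
Every job has $q\ge\Phi$, by comparison with the empty plan.

Let $\mathit{Opt}'$ be the optimum for the residual copies. It is at least the sum of the terms $(p^*-q)^+$. Sum over the jobs, and apply Lemma 1 with $(1+1/M)gM=1$:
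$$\begin{aligned}
\mathit{Opt}&\le(1+\eta)P-C+(\eta P+C-\eta\Gamma B)+(1-\theta)\mathit{Opt}'\\
&=(1+2\eta)(P-FB)+(1-\theta)\mathit{Opt}'.
\end{aligned}$$
For large $s$ we have $4\sigma'2^{-\sigma'}\le\theta$. By Theorem 4, the side processor then earns at least $(1-\theta)\mathit{Opt}'$. So SPLIT is $(1+2\eta)$-competitive. The last claim follows from Theorem 5. □

## 5 Conclusions

In the unreliable model, the best competitive ratio approaches 1 like $2^{-s}$ deterministically and like $e^{-s}$ with randomization, up to subexponential factors. The slower deterministic rate is caused by the obligation to quote immediately.

The lower-order factors remain open. In particular, we do not know where $R_{\rm det}(s)-1$ lies between $2^{-s}$ and $s2^{-s}$. The factor $s$ in Theorem 4 arises because a job can be lost when only about a $1/s$ fraction of its booking is buried. Theorems 5 and 11 do not apply to the delayed model, so its ratio may converge much faster than Theorem 13 shows.
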